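# Sharp Formulations of Discretized Distributionally Robust Constraints Determined by Simple Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dienstbier, Liers and Rolfes approximate distributionally robust constraints on simple functions by a mixed-integer semidefinite program, in which every variable box is encoded on a lattice with $N^m$ points. We ask how many constraints are needed to make the continuous relaxation as strong as the convex hull of all boxes, whose number is of order $N^{2m}$. The answer depends on the sign of the coefficient of the box. For positive coefficients, $O(N^m\log^mN)$ linear inequalities suffice. In the plane, adding the jumps of the jump variables achieves the optimal size $O(N^2)$. For negative coefficients, $O(N^{2m-2}\log^2N)$ inequalities suffice and $\Omega(N^{2m-3})$ are necessary, even if semidefinite constraints of bounded order are allowed. For arbitrary samples in fixed dimension $m$, near-linear size is always achievable if and only if the coefficient is positive or $m\le2$.

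## 1. Introduction

We study distributionally robust optimization (DRO) problems with a constraint

$$b\le\min_{\mathbb P\in\mathcal P}\sum_{i=1}^k x_i\,\mathbb P([x_i^-,x_i^+]).\tag{1}$$

The *heights* $x_i\in\mathbb R$ are given, and the boxes $[x_i^-,x_i^+]\subseteq\mathbb R^m$ are decisions. A box of positive height should capture probability mass, whereas a box of negative height should avoid it. The ambiguity set $\mathcal P$ is described by moment bounds and confidence sets.

Dienstbier, Liers and Rolfes [7] dualize the inner problem and sample the dual constraint on a lattice with $N$ points per axis. Each box is represented by $O(N^m)$ binary variables, namely the values and the jumps of its indicator function. The running times reported in [7] increase quickly with $N$.

The performance of branch-and-bound depends on the strength of the continuous relaxation as well as on its size. The strongest description of a box that does not use the data of the instance is the convex hull of all boxes. We call a description *sharp* if it gives the same bound as this hull on every instance, and we ask how large a sharp description has to be. For fixed $m$, we prove the following bounds on the number of linear inequalities.

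| Height | Dimension | Necessary | Sufficient |
|---|---|---|---|
| positive | $m=2$ | $N^2$ | $10(N+1)^2$ |
| positive | $m\ge3$ | $N^m$ | $O(N^m\log^mN)$ |
| negative | $m=2$ | $N^2$ | $O(N^2\log^2N)$ |
| negative | $m\ge3$ | $\Omega(N^{2m-3})$ | $O(N^{2m-2}\log^2N)$ |

Thus, sharpness costs at most a polylogarithmic factor for positive heights. For negative heights, no formulation saves more than a factor $O(N^3)$ over listing all boxes. We also treat arbitrary samples of $n$ points, for which we determine exactly when size $n^{1+o(1)}$ can be guaranteed.

Section 2 reviews earlier work, and Section 3 states the model and characterizes sharpness. Section 4 contains the formulations and the lower bound. Section 5 gives an example.

## 2. Literature Review

The ambiguity sets in [7] combine the moment bounds of Delage and Ye [6] with the confidence sets of Wiesemann, Kuhn and Sim [14].

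The notion of a sharp formulation goes back to Jeroslow and Lowe [8]. Yannakakis [15] initiated the study of lower bounds for formulations with auxiliary variables. Limitations of semidefinite constraints of small order are studied by Averkov [1] and Saunderson [11].

Koch and Marenco [9] investigate facets of the convex hull of rectangles in a planar grid. Linear optimization over this hull is the maximum subarray problem, which Kadane's algorithm solves in time $O(N^{2m-1})$ in dimension $m$. Conditional lower bounds on the running time are due to Backurs, Dikkala and Tzamos [2] and to Vassilevska Williams and Xu [13]. They concern weights of both signs, whereas the weights in our setting are probabilities.

The closest work is that of Niu, Dey, Günlük and Lee [10] on the boxing set, which links a selection among $n$ points to a box enclosing them. They decompose this set according to an anchor and obtain a formulation of its convex hull of size $O(mn^2)$. On a lattice, this is of order $N^{2m}$.

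## 3. Problem Setting and Notation

Throughout, $m\ge2$ is fixed, and constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on it. We write $[N]=\{1,\dots,N\}$.

### 3.1. Discretized DRO Constraints

Let $S\subseteq\mathbb R^m$ be a sample of $n\ge2$ points, and let $G_j$ be the set of their $j$-th coordinates. A *box* is a set $X=[x^-,x^+]$ with $x_j^-\le x_j^+$ and $x_j^\pm\in G_j$. Its indicator vector is $\mathbf 1_X\in\{0,1\}^S$. After rescaling, the sample in [7] is $S=[N]^m$.

The ambiguity set is given by estimates $\mu,\Sigma$, tolerances $\varepsilon_\mu,\varepsilon_\Sigma$, and confidence sets $T_i$ with levels $\varepsilon_i$, $i\in I$. The sets $T_1,T_2$ equal the whole domain, with $\varepsilon_1=-1$ and $\varepsilon_2=1$. For dual variables $y\ge0$ and $Y_1,Y_2\succeq0$, let

$$q_{y,Y}(t)=\left\langle\begin{bmatrix}\Sigma&t-\mu\\(t-\mu)^\top&\varepsilon_\mu\end{bmatrix},Y_1\right\rangle-\langle(t-\mu)(t-\mu)^\top,Y_2\rangle+\sum_{i\in I}\operatorname{sign}(\varepsilon_i)\mathbf 1_{T_i}(t)y_i.$$

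The model of [7, Theorem 3] optimizes a linear function of the endpoints over a polytope $C$, subject to

$$\sum_{i\in I}\varepsilon_iy_i-\varepsilon_\Sigma\langle\Sigma,Y_2\rangle\ge b,\qquad\sum_{i=1}^kx_i\beta^i_t\ge q_{y,Y}(t)+\eta\quad\forall t\in S.\tag{2}$$

Here, $\beta^i$ is the indicator vector of the $i$-th box, and $\eta\ge0$ is a safety margin. We take (2) as given and treat $\eta$ as a parameter.

### 3.2. Strengthening the Description of a Box

Let

$$P=\operatorname{conv}\{(x^-,x^+,\mathbf 1_X):\ X=[x^-,x^+]\text{ is a box}\}.$$

The polytope $P^\downarrow$ consists of all $(x^-,x^+,\beta)$ with $\beta\in[0,1]^S$ such that $\beta\le\beta'$ for some $(x^-,x^+,\beta')\in P$. We define $P^\uparrow$ in the same way with $\beta\ge\beta'$.

A *relaxation* is a convex set $Q$ with $P\subseteq Q\subseteq\mathbb R^{2m}\times[0,1]^S$. It is *sharp for positive heights* if $Q\subseteq P^\downarrow$, and *sharp for negative heights* if $Q\subseteq P^\uparrow$. The constraint $(x_i^-,x_i^+,\beta^i)\in Q$ removes no box, so it can be added to any binary model. The next statement justifies the definition.

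**Proposition 1.** *If every box is described by a relaxation that is sharp for the sign of its height, then (2) has the same feasible endpoints as with $P$. Conversely, if $Q$ is not sharp for the sign of $x_1\in\{-1,1\}$, then some instance with $k=1$ is feasible with $Q$ and infeasible with $P$.*

*Proof.* The first claim holds because (2) is monotone in $x_i\beta^i$.

For the second, choose $(x^-,x^+,\beta)\in Q$ such that no $(x^-,x^+,\beta')\in P$ satisfies $x_1\beta'\ge x_1\beta$. Let $C=\{(x^-,x^+)\}$. By separation, there is a probability vector $p$ with $x_1\langle p,\beta\rangle>x_1\langle p,\beta'\rangle$ for all $(x^-,x^+,\beta')\in P$. By compactness, we may assume $p>0$.

Choose $\mu\notin S$ and moment bounds that $p$ satisfies. Add a confidence set $\{t\}$ with level $-p_t$ for each $t\in S$, and set $b=x_1\langle p,\beta\rangle-\eta$. Then $\beta$ satisfies (2) with $Y_1=0$, $Y_2=0$, $y_1=0$, $y_2=1$ and $y_{\{t\}}=1+\eta-x_1\beta_t$. For any solution $\beta'$ of (2), averaging with respect to $p$ gives

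$$x_1\langle p,\beta'\rangle\ge\sum_tp_tq_{y,Y}(t)+\eta\ge b+\eta=x_1\langle p,\beta\rangle.$$

Hence, the instance is infeasible with $P$. ∎

A *formulation* of $Q$ of *size* $r$ represents $Q$ as a projection of a set defined by linear equations and constraints $A_1(a)\succeq0,\dots,A_r(a)\succeq0$. Here, $A_i$ is an affine map into the symmetric matrices of order $d_i$. The formulation is *linear* if all $d_i=1$. Since singletons are boxes, $\dim P\ge n-1$. Therefore, every linear formulation of a bounded relaxation has size at least $n$.

We use Balas' theorem [3] in the following form: if nonempty polytopes have linear formulations of sizes $r_1,r_2,\dots$, then the convex hull of their union has one of size at most $\sum_i(r_i+1)$.

### 3.3. Relation to the Literature

Theorem 1 uses variables for cells, edges and corners, as do curvature models in image segmentation [12]. Our contribution is the proof of sharpness.

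Theorems 2 and 3 use anchors, as in [10], together with the classical couplings that attain the Fréchet–Hoeffding bounds. Choosing the anchors as in a range tree [4] reduces the size from quadratic to near-linear in $n$. The bound $O(mn^2)$ remains preferable when $m$ is large.

The proof of Theorem 4 composes a fixed function with random tables, following Chan, Lee, Raghavendra and Steurer [5]. It treats semidefinite constraints through ranges of matrices, as in [1, 11]. The observation that signed weights can model arbitrary interactions between non-opposite sides of a box appears in [2]. Our new step is to achieve this with nonnegative weights, while losing only three of the $2m$ degrees of freedom.

## 4. Sharp formulations dependent on the sign of the height

### 4.1. Positive heights

We begin with $S=[N]^2$. As in [7], we use variables $\tilde b_t$ for $t\in[N]^2$ and jump variables $\Delta_t^{\sigma,j}$ with $\sigma\in\{-,+\}$. We add variables $\Gamma_t^{\sigma\tau}$ for the jumps of the jumps. Both $\Delta$ and $\Gamma$ are indexed by $t\in\{0,\dots,N\}^2$, and all variables are zero outside their index sets. For all $t\in\mathbb Z^2$, $j\in\{1,2\}$ and $\sigma,\tau\in\{-,+\}$, we require

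$$\begin{aligned}
\tilde b_{t+e_j}-\tilde b_t&=\Delta_t^{-,j}-\Delta_t^{+,j},&\quad0&\le\beta_t\le\tilde b_t,\\
\Delta^{\sigma,1}_{t+e_2}-\Delta^{\sigma,1}_t&=\Gamma_t^{\sigma-}-\Gamma_t^{\sigma+},&0&\le\Gamma_t^{\sigma\tau},\\
\Delta^{\tau,2}_{t+e_1}-\Delta^{\tau,2}_t&=\Gamma_t^{-\tau}-\Gamma_t^{+\tau},&\Gamma_t^{\sigma+}&\le\Delta_t^{\sigma,1},\quad\Gamma_t^{+\tau}\le\Delta_t^{\tau,2},
\end{aligned}\tag{3}$$

together with

$$\sum_t\Gamma_t^{++}=1,\qquad x^+=\sum_t\Gamma_t^{++}t,\qquad x^-=(1,1)^\top+\sum_t\Gamma_t^{--}t.\tag{4}$$

**Theorem 1.** *For $S=[N]^2$, the system (3)–(4) is a linear formulation of $P^\downarrow$ of size at most $10(N+1)^2$.*

*Proof.* The size follows by counting. Given a box $X$, let $a^-=x^--(1,1)^\top$ and $a^+=x^+$. Take $\tilde b=\mathbf 1_X$, let $\Delta$ record its jumps, and let $\Gamma^{\sigma\tau}$ be the unit vector at $(a_1^\sigma,a_2^\tau)$. This is feasible for every $0\le\beta\le\mathbf 1_X$. Taking convex combinations shows that the projection contains $P^\downarrow$.

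The system defines a rational polytope, so it suffices to prove the reverse inclusion for rational solutions. We multiply such a solution by a common denominator $\kappa$, interpret it as a family of polygons, and remove their crossings.

*Step 1: Polygons.* A *frame* is a finite family of horizontal and vertical segments of positive length, called edges. Each edge has a label $-$ or $+$, and the ends of the edges are paired into corners. A corner of type $(\sigma,\tau)$ joins the $\tau$-end of a vertical edge labeled $\sigma$ to the $\sigma$-end of a horizontal edge labeled $\tau$. Here, the $+$-end is the upper or right end. The edges form closed polygons. If the vertical edges labeled $+$ are traversed upward, then every corner is a left turn. For $t\in\mathbb R^2$, define

$$W(t)=\sum_{\sigma,\tau}\ \sum_{\text{corners }v\text{ of type }(\sigma,\tau)}\sigma\tau\,\mathbf 1[v_1<t_1]\,\mathbf 1[v_2<t_2].$$

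Place $\kappa\Gamma_t^{\sigma\tau}$ corners of type $(\sigma,\tau)$ at each $t$. Fix $\sigma$ and a vertical lattice line. By the second row of (3), this line contains equally many corners of types $(\sigma,-)$ and $(\sigma,+)$. By $\Gamma^{\sigma+}\le\Delta^{\sigma,1}$, the number of the latter at height at most $h$ does not exceed the number of the former at height less than $h$. We can therefore join them, in increasing order, by vertical edges of length at least one.

The same argument applies to horizontal lines, and we obtain a frame. Summing the equations in (3) gives $W(t)=\kappa\tilde b_t$ on $[N]^2$.

Next, increase the constant coordinate of every edge by a number in $(\frac12,1)$ if its label is $-$, and by a number in $(0,\frac12)$ otherwise. We choose these numbers pairwise distinct and move the corners accordingly. The lengths stay positive, and $W$ does not change on $\mathbb Z^2$. Two edges now meet only in a common corner or in a crossing of their relative interiors.

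*Step 2: Removing crossings.* Suppose that a vertical edge $e$ labeled $\sigma$ crosses a horizontal edge $f$ labeled $\tau$ at $(v_1,v_2)$. Let $(v_1,v_2')$ be the $\tau$-end of $e$, and let $(v_1',v_2)$ be the $\sigma$-end of $f$. Both are corners of type $(\sigma,\tau)$, and

$$\sigma(v_1'-v_1)>0,\qquad\tau(v_2'-v_2)>0.$$

We replace these corners by $(v_1,v_2)$ and $(v_1',v_2')$. That is, we shorten $e$ and $f$ to end at the crossing, and we prolong the other two edges at these corners until they meet. The result is a frame in which every edge has kept its label and its constant coordinate. The function $W$ increases by

$$\sigma\tau\,\big(\mathbf 1[v_1<t_1]-\mathbf 1[v_1'<t_1]\big)\big(\mathbf 1[v_2<t_2]-\mathbf 1[v_2'<t_2]\big),$$

which is the indicator function of a nonempty rectangle. Hence, no frame is repeated. Only finitely many frames have the given labels and coordinates, so we eventually reach one without crossings.

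*Step 3: Rectangles.* Every polygon is now simple, so its exterior angles sum to $2\pi$. Since all its turns are left turns by $\pi/2$, it is a rectangle $[a^-,a^+]$. On $\mathbb Z^2$, it contributes to $W$ the indicator of the box with endpoints $\lfloor a_j^-\rfloor+1$ and $\lfloor a_j^+\rfloor$. This box is nonempty because $a_j^-<a_j^+$ and $a_j^-$ has the larger fractional part.

There are $\kappa$ such boxes, one for each corner of type $(+,+)$. The coordinates of the edges were preserved, so (4) shows that their average endpoints are $x^-$ and $x^+$. Since $W$ has only increased, their average indicator is at least $\tilde b\ge\beta$. ∎

For general $m$ and $S$, we group the boxes by a common point. For an integer $c\ge1$, let $\nu(c)$ be the largest power of two dividing $c$, and set $J_c=\{a\in\mathbb Z:|a-c|<\nu(c)\}$. We transfer these sets to $G_j$ by numbering its elements increasingly from one. An *anchor* is a point $c\in G_1\times\dots\times G_m$. Its *cell* is $D_c=J_{c_1}\times\dots\times J_{c_m}$, and we write $S_c=S\cap D_c$.

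**Lemma 1.** *Every box contains an anchor $c$ such that $x^-,x^+\in D_c$. Moreover, $\sum_c|S_c|\le n(1+\log_2n)^m$.*

*Proof.* In an interval of positive integers, choose $c$ with maximal $\nu(c)$. The numbers $c\pm\nu(c)$ are multiples of $2\nu(c)$ and thus lie outside the interval. Hence, the interval is contained in $J_c$. Sets $J_c$ with the same value of $\nu(c)$ are disjoint, and at most $1+\log_2n$ values occur. Apply both facts in each coordinate. ∎

Fix $c$ with $S_c\ne\emptyset$ and a side $(j,\sigma)$. Let $R_c^{j,\sigma}$ be the convex hull of the vectors

$$\big(\xi,(\mathbf 1[\sigma\xi\ge\sigma t_j])_{t\in S_c}\big),\qquad\xi\in J_{c_j},\quad\sigma\xi\ge\sigma c_j.$$

The second component takes at most $|S_c|+1$ values. For each of them, only the smallest and the largest $\xi$ can give a vertex. Thus, $R_c^{j,\sigma}$ has a linear formulation of size at most $2|S_c|+2$. We consider the constraints

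$$(x_j^\sigma,h^{j,\sigma})\in R_c^{j,\sigma}\quad\forall j,\sigma,\qquad\beta_t\in[0,1]\quad\forall t\in S_c,\qquad\beta_t=0\quad\forall t\notin S_c.\tag{5}$$

A solution specifies a distribution for each endpoint $\xi_j^\sigma$ of a random box. Its mean is $x_j^\sigma$, and $h_t^{j,\sigma}$ is the probability that $\sigma\xi_j^\sigma\ge\sigma t_j$. We are free to choose the coupling of these distributions.

**Theorem 2.** *For every sample of $n$ points, some relaxation that is sharp for positive heights has a linear formulation of size $O(n\log^mn)$.*

*Proof.* Let $Q_c$ be the set of all $(x^-,x^+,\beta)$ satisfying (5) and

$$\beta_t\le h_t^{j,\sigma}\qquad\forall t\in S_c,\ j\in[m],\ \sigma\in\{-,+\}.$$

It contains the vector of every box with anchor $c$.

Given a point of $Q_c$, write every $\sigma\xi_j^\sigma$ as a nonincreasing function of one uniform variable $\theta\in(0,1)$. The events $\{\sigma\xi_j^\sigma\ge\sigma t_j\}$ are then initial segments of $(0,1)$. Hence, the random box contains $t\in S_c$ with probability $\min_{j,\sigma}h_t^{j,\sigma}\ge\beta_t$. This proves $Q_c\subseteq P^\downarrow$.

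Boxes whose cell contains no sample point are covered by one further polytope $Q_0\subseteq P^\downarrow$, given by $\beta=0$ and $\min G_j\le x_j^-\le x_j^+\le\max G_j$. The convex hull of all these polytopes lies between $P$ and $P^\downarrow$. Since $Q_c$ has a formulation of size $O(|S_c|)$, Balas' theorem and Lemma 1 give the claim. ∎

### 4.2. Negative heights

In the plane, a different coupling minimizes the probability of covering every point simultaneously.

**Theorem 3.** *There is a relaxation that is sharp for negative heights and has a linear formulation of size*

1. *$O(n\log^2n)$ for every sample of $n$ points in the plane,*
2. *$O(N^{2m-2}\log^2N)$ for $S=[N]^m$.*

*Proof.* For $m=2$, define $Q_c$ by (5) and

$$\beta_t\ge h_t^{1,-}+h_t^{1,+}+h_t^{2,-}+h_t^{2,+}-3\qquad\forall t\in S_c.$$

Again, $Q_c$ contains the vector of every box with anchor $c$. For each $t$ and $j$, at least one of $h_t^{j,-},h_t^{j,+}$ equals one, because all boxes contain $c$. Let $h_t^j$ denote the other.

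Write $\sigma\xi_1^\sigma$ as nonincreasing and $\sigma\xi_2^\sigma$ as nondecreasing functions of $\theta$. The random box then contains $t$ on the intersection of an initial segment of length $h_t^1$ and a final segment of length $h_t^2$. This event has probability $\max\{0,h_t^1+h_t^2-1\}\le\beta_t$, so $Q_c\subseteq P^\uparrow$.

It remains to cover cells without sample points. Suppose that the strip $J_{c_1}\times G_2$ contains $n_{c_1}\ge1$ sample points. Removing their second coordinates splits it into at most $n_{c_1}+1$ rectangles. Every cell of this strip without sample points lies in one of them. For each such rectangle $[a^-,a^+]$, we add the polytope given by $\beta=0$ and $a^-\le x^-\le x^+\le a^+$, which is contained in $P$. There are $O(n\log n)$ of these polytopes, and Balas' theorem proves the first claim.

For the second claim, fix the projection $X'$ of the box onto the last $m-2$ coordinates. Append its endpoints to the planar relaxation and replace $\beta$ by $\beta\otimes\mathbf 1_{X'}$. Then apply Balas' theorem to the $O(N^{2m-4})$ choices of $X'$. ∎

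We now show that most of this enumeration is unavoidable. Let $s=2m$. We number the sides of a box by $l\in[s]$, where $2j-1$ and $2j$ are the two *opposite* sides in coordinate $j$. Define

$$w_{2j-1}=(1,j),\qquad w_{2j}=(-j,1),\qquad g(\omega)=\Big\|(1,0)+\sum_{l=1}^s\omega_lw_l\Big\|^2.$$

Then $g\ge0$ and $g(0)=1$. Any two of the $w_l$ are linearly independent, so for every pair of coordinates, $g$ has a zero supported on that pair. Moreover, $g$ contains no product $\omega_l\omega_{l'}$ for opposite sides. For functions $\zeta_l:[K]\to\mathbb R$, we write $\zeta(z)=(\zeta_1(z_1),\dots,\zeta_s(z_s))$.

**Lemma 2.** *Let $Z\subseteq[K]^s$ be such that distinct elements differ in at least two coordinates, and let $p(z)\in Q$ for $z\in Z$. Suppose that for every $\zeta$ there is an affine function $F\ge0$ on $Q$ with $F(p(z))=g(\zeta(z))$ for all $z\in Z$. Then every formulation of $Q$ satisfies*

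$$1+\sum_{i=1}^rd_i^{s-1}\ge\gamma|Z|,$$

*where $\gamma>0$ depends only on $m$.*

*Proof.* Add the constraint $A_0=1\ge0$ with $d_0=1$. For each $z$, fix a feasible point $a(z)$ that projects to $p(z)$, and let $V_i(z)$ be the range of $A_i(a(z))$. Given $\zeta$, set

$$Z_0=\{z\in Z:g(\zeta(z))=0\},\qquad U_i=\sum_{z\in Z_0}V_i(z).$$

Call $z$ *blank* if $\zeta(z)=0$. We claim that every blank $z$ has an index $i$ with $V_i(z)\not\subseteq U_i$.

Otherwise, the index $i=0$ shows that $Z_0\neq\emptyset$. Let $\bar a$ be the average of $a(\cdot)$ over $Z_0$. The range of $A_i(\bar a)$ is $U_i$, so $\bar a+\epsilon(\bar a-a(z))$ is feasible for small $\epsilon>0$. At its projection, $F$ equals $-\epsilon$, a contradiction.

Now let $E\subseteq\mathbb R$ be a finite set that contains $0$ and, for each pair of coordinates, the entries of a zero of $g$ supported on that pair. Choose all values $\zeta_l(v)$ independently and uniformly from $E$. With $\rho=|E|^{-s}$, the expected number of blank elements is $\rho|Z|$.

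Fix $i$. Starting from $U=\{0\}$, we reveal values of $\zeta$ as follows. Take the lexicographically first $z\in Z$ such that

- $V_i(z)\not\subseteq U$,
- all revealed entries of $\zeta(z)$ are zero, and
- at least two entries of $\zeta(z)$ are unrevealed.

Reveal $\zeta(z)$, and replace $U$ by $U+V_i(z)$ if $z\in Z_0$. Repeat until no such $z$ exists, and let $L$ be the number of steps.

Conditionally on the past, each step increases $\dim U$ with probability at least $\rho$. The procedure stops after at most $d_i$ increases. Thus, $L$ is stochastically dominated by a sum of $d_i$ independent geometric variables with parameter $\rho$. By Minkowski's inequality, $\mathbb E(L^{s-1})\le Bd_i^{s-1}$, where $B$ is the $(s-1)$-st moment of one such variable.

At the end, $U\subseteq U_i$. Hence, a blank $z$ with $V_i(z)\not\subseteq U_i$ has at least $s-1$ revealed entries. At most $L$ values of each $\zeta_l$ were revealed, and any $s-1$ coordinates determine an element of $Z$. There are therefore at most $sL^{s-1}$ such $z$. Summing over $i$ and taking expectations yields

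$$\rho|Z|\le sB\sum_{i=0}^rd_i^{s-1}.\qquad∎$$

To apply Lemma 2 to $P^\uparrow$, we need functions $F$ whose coefficients on $\beta$ are nonnegative. We obtain them by adding a quadratic penalty of rank three. Let $c=(\lceil N/2\rceil,\dots,\lceil N/2\rceil)$, and let $S_*$ consist of the points of $[N]^m$ that differ from $c$ in at most two coordinates.

**Theorem 4.** *Let $S_*\subseteq S\subseteq[N]^m$. Every formulation of a relaxation that is sharp for negative heights satisfies*

$$\sum_{i=1}^rd_i^{2m-1}=\Omega(N^{2m-3}).$$

*In particular, its size is $\Omega(N^{2m-3})$ if the orders $d_i$ are bounded independently of $N$.*

*Proof.* Let $N\ge4m$ and $K=\lfloor N/(4m)\rfloor$.

*Step 1: The penalty.* Set

$$u_{2j-1}=(1+j^2,\,1-j^2,\,2j),\qquad u_{2j}=(1+j^2,\,j^2-1,\,-2j).$$

For sides $l,l'$ in coordinates $j,j'$, the product $\langle u_l,u_{l'}\rangle$ equals $2(1+jj')^2$ if $l$ and $l'$ have the same parity, and $2(j-j')^2$ otherwise. It is thus zero for opposite sides and positive for all other pairs.

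The map $z\mapsto\sum_lz_lu_l$ takes $O(K^3)$ values on $[K]^s$. Hence, some fiber

$$Z=\Big\{z\in[K]^s:\sum_lz_lu_l=u_0\Big\}$$

has $\Omega(N^{2m-3})$ elements. Since all $u_l\ne0$, distinct elements of $Z$ differ in at least two coordinates.

Given $\zeta$, put $\zeta_l(0)=0$ and define

$$H(z)=g(\zeta(z))+\Lambda_1\Big\|\sum_lz_lu_l-u_0\Big\|^2\ge0,\qquad z\in\{0,\dots,K\}^s,$$

with $\Lambda_1>0$. This is a sum of functions of at most two variables, none of which couples opposite sides. Telescoping gives

$$H(z)=H(0)+\sum_{l,v}h_{lv}\mathbf 1[z_l\ge v]+\sum_{l,l',v,v'}h_{ll'vv'}\mathbf 1[z_l\ge v]\mathbf 1[z_{l'}\ge v'],\tag{6}$$

where $v,v'\in[K]$ and the last sum runs over non-opposite sides $l<l'$. Its coefficients are

$$h_{ll'vv'}=2\Lambda_1\langle u_l,u_{l'}\rangle+2\langle w_l,w_{l'}\rangle\big(\zeta_l(v)-\zeta_l(v-1)\big)\big(\zeta_{l'}(v')-\zeta_{l'}(v'-1)\big).$$

We choose $\Lambda_1$ so large that all of them are nonnegative, and set $\Lambda_2=\max_{l,v}|h_{lv}|$.

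*Step 2: Encoding by boxes.* For a box $X$, let

$$z_{2j-1}(X)=\max\{0,K+1-x_j^-\},\qquad z_{2j}(X)=\max\{0,x_j^+-N+K\}.$$

Every $z\in[K]^s$ arises from exactly one box. This box contains $c$, and we let $p(z)\in P$ be its vector. The affine function

$$\lambda(x^-,x^+)=m(N-2K-1)-\sum_j(x_j^+-x_j^-)$$

satisfies $\lambda+\sum_lz_l(X)\ge0$ for every box, with equality if $z(X)\in[K]^s$.

Obtain $t(l,v)$ from $c$ by changing coordinate $j$ to $K+1-v$ if $l=2j-1$, and to $N-K+v$ if $l=2j$. For non-opposite sides, obtain $t(l,l',v,v')$ by making both changes. All these points lie in $S_*$. If $c\in X$, then the indicators in (6) equal the values of $\mathbf 1_X$ at the corresponding points. Define

$$F=H(0)+\sum_{l,v}(h_{lv}+\Lambda_2)\beta_{t(l,v)}+\sum_{l,l',v,v'}h_{ll'vv'}\beta_{t(l,l',v,v')}+\Lambda_2\lambda(x^-,x^+).$$

*Step 3: Validity.* At a box containing $c$, we have

$$F=H(z(X))+\Lambda_2\Big(\lambda+\sum_lz_l(X)\Big)\ge0.$$

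In particular, $F(p(z))=g(\zeta(z))$ for $z\in Z$.

A box that misses $c$ has one side length at most $N/2-1$, and all others are at most $N-1$. Then $\lambda\ge N/2-2mK\ge0$, and every term of $F$ is nonnegative.

Thus, $F\ge0$ on $P$. Its coefficients on $\beta$ are nonnegative, so $F\ge0$ on $P^\uparrow$ as well. Lemma 2 therefore applies to every $Q$ with $P\subseteq Q\subseteq P^\uparrow$. ∎

Theorem 4 covers the semidefinite constraints of orders $m$ and $m+1$ that already occur in (2). Together with the upper bounds, it gives the following dichotomy.

**Corollary 1.** *Fix $m\ge2$ and a sign. Sharp linear formulations of size $n^{1+o(1)}$ exist for all samples of $n$ points in $\mathbb R^m$ if and only if the sign is positive or $m=2$. The same holds for semidefinite formulations of bounded order.*

*Proof.* Theorems 2 and 3 give sufficiency. Since $|S_*|=O(N^2)$, Theorem 4 gives the lower bound $\Omega(n^{m-3/2})$ for $S=S_*$. This exponent exceeds one for $m\ge3$. ∎

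## 5. An Illustrative Example

We consider two instances of the bin creating problem from [7, Section 5] that can be solved by hand.

**Example 1.** Let $S=[N]^2$, $k=1$, $x_1=1$ and $\eta=0$. We minimize $\ell_1+\ell_2$, where $\ell_j=x_j^+-x_j^-$. Suppose that the ambiguity set consists of one distribution $p$ on $S$, so that the constraint reads $\langle p,\beta\rangle\ge b$.

First, let $p$ be uniform on the diagonal, and let $bN\in[N]$. The reduced model in [7, Section 5] bounds the sum of $\beta$ along each lattice line in direction $j$ by $\ell_j+1$. These inequalities allow $\beta=1$ on the diagonal with $\ell_1=\ell_2=0$, so they give the bound zero. In contrast, $\sum_a\beta_{(a,a)}\le\ell_j+1$ is valid for $P^\downarrow$. Hence, (3)–(4) gives the bound $2(bN-1)$, which is the integer optimum.

Second, let $p$ be uniform on $S$, and let $N^{-2}\le b\le1$. Every box satisfies

$$(\ell_1+1)(\ell_2+1)\le1+\tfrac{N+1}{2}(\ell_1+\ell_2),$$

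with equality for singletons and for the whole lattice. The sharp bound is therefore $2(bN^2-1)/(N+1)$, whereas the integer optimum is at least $2(\sqrt b\,N-1)$. Thus, branching can still be necessary. By Proposition 1, no instance-independent description of the box reduces this gap.

## 6. Conclusion

The cost of a sharp description of a variable box is governed by the sign of its height. For positive heights, and for both signs in the plane, the model of [7] can be made sharp at a polylogarithmic increase in size. For positive heights on the planar lattice, a constant factor suffices. For negative heights in higher dimensions, the exponent of the optimal size lies between $2m-3$ and $2m-2$.

We have not closed this last gap. In particular, near-linear size for negative heights remains undecided on the full three-dimensional lattice, although it is impossible for other samples in that dimension. Our lower bound does not quantify how much weaker a smaller relaxation must be. It also remains open whether the analogue of (3)–(4) with jumps of all orders is sharp for positive heights when $m\ge3$. We have not tested the formulations in a solver.
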